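# ONE CENTER PER SEGMENT: THE OPTIMAL CORESET EXPONENT FOR POWER LOSSES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing coresets for segment clustering let different parts of a segment use different centers. The variant in which each segment must choose a single center was left for future work. We determine how far this variant can be compressed. Fix the dimension $d\ge2$, the number $k\ge2$ of weighted centers, and the power $r\ge1$ of the distance. Every $n$ segments have a coreset of size $O(\varepsilon^{-\alpha}\log(1/\varepsilon)\log n)$, where

$$\alpha=\frac{4d}{2d+3}\quad(r\ne2),\qquad\qquad \alpha=\frac{2d+2}{d+4}\quad(r=2).$$

We prove a lower bound of $\Omega(\varepsilon^{-\alpha})$, and of $\Omega(\varepsilon^{-\alpha}\log n)$ when $k\ge4$, $n\ge\varepsilon^{-2}$ and segments may repeat. Both bounds also hold for the number of bits in any data structure. Convex shapes behave differently: for $r=1$ their optimal exponent is $2-\Theta(1/k)$, even in the plane. The upper bounds concern size only, and we make no claim about running time.

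## 1 INTRODUCTION

The aim of this work is to find the cost, in coreset size, of keeping each segment in one cluster.

### 1.1 SEGMENT CLUSTERING

Anonymous (2024) tracks objects in video by clustering motion vectors, viewed as segments in $\mathbb R^4$. The loss integrates, along each segment, the distance to the nearest of $k$ weighted centers. For fixed $k$, $d$ and $r$, the coreset has size $O(\varepsilon^{-2}\log^2(n/\varepsilon))$. That paper also considers convex shapes.

This loss may split one motion vector between several clusters. Appendix A of that paper raises the variant that forbids such splitting, and suggests that similar tools should handle it. Denisov et al. (2026) also leave it unanalyzed. The variant is obtained by exchanging the minimum and the integral.

**Definition 1.1.** An *object* $K$ is a compactly supported probability distribution on $\mathbb R^d$. Segments and convex bodies carry their uniform distributions. For $c\in\mathbb R^d$ let
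$$\rho_K(c):=\big(\mathbb E_{X\sim K}|X-c|^r\big)^{1/r}.$$

**Problem 1 (Assigned clustering).** A *query* $Q$ consists of at most $k$ centers $c_j\in\mathbb R^d$ with weights $w_j>0$. Given a finite multiset $L$ of objects, summarize the function
$$\operatorname{loss}(L,Q):=\sum_{K\in L}f_Q(K),\qquad f_Q(K):=\min_j\big(w_j\rho_K(c_j)\big)^r.$$

### 1.2 OUR APPROACH

A segment has $2d$ parameters, and $f_Q$ has a crease in this parameter space where two centers tie. We show that for $r\ne2$ the creases detect all $2d$ parameters. For $r=2$ they detect only the midpoint and the length. At high frequencies, the creases of different segments are almost orthogonal, which yields the lower bound.

For the upper bound, we write the truncated loss as a short sum of convex functions restricted to cubes. One subspace of small dimension approximates all such functions, at all scales. We then discard segments while preserving this subspace exactly.

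### 1.3 CORESETS

An *$(\varepsilon,k)$-coreset* of $L$ is a subset $S$ with weights $u\ge0$ such that, for every query $Q$,
$$\Big|\operatorname{loss}(L,Q)-\sum_{K\in S}u(K)f_Q(K)\Big|\le\varepsilon\operatorname{loss}(L,Q).$$
Other summaries are conceivable, such as groups of sample points. We therefore also consider *sketches*. A sketch is a bit string from which a fixed decoder recovers every loss within a factor of $1\pm\varepsilon$.

## 2 THEORETICAL RESULTS

### 2.1 NOTATION AND DEFINITIONS

**Notations.** Throughout, $d\ge2$, $k\ge2$ and $r\ge1$ are fixed, and constants may depend on them. We assume that $n\ge2$ and that $\varepsilon$ is below a sufficiently small constant. Let $\alpha$ be as in the abstract, $\nu:=k(d+6)$, and $\bar f_Q:=\min(1,f_Q)$. By Minkowski's inequality,
$$|\rho_K(c)-\rho_K(c')|\le|c-c'|\le\rho_K(c)+\rho_K(c').\tag{1}$$
Diameters of sets of objects refer to $\Delta(K,K'):=\sup_c|\rho_K(c)-\rho_{K'}(c)|$. By (1), $\Delta(K,K')\le\rho_K(c)+\rho_{K'}(c)$ for every $c$.

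**Definition 2.1.** Let $D\ge3$. A class of objects is *$D$-normed* if there are a fixed norm on $\mathbb R^D$ and maps $K\mapsto x_K$, $c\mapsto\tilde c$ such that $\rho_K(c)=\|x_K-\tilde c\|$. For such a class put $\beta:=2D/(D+3)$. For the class of all objects put $\beta:=2\nu/(\nu+2)$.

Write a segment as $\mu+tv$, with $t$ uniform on $[-1,1]$, and let $\tilde c=(c,0)$. Segments are $2d$-normed, with $x_K=(\mu,v)$ and the norm $(\mathbb E|\mu+tv|^r)^{1/r}$. For $r=2$ they are $(d+1)$-normed, with $x_K=(\mu,|v|/\sqrt3)$ and the Euclidean norm. Thus for segments we may take $\beta=\alpha$.

### 2.2 ALGORITHMS

The two algorithms below serve as existence proofs. The first achieves an additive error. The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

**Algorithm 1:** THIN$(G,\varepsilon)$; see Lemma 2.2.

1. Merge objects of $G$ that have the same function $\rho_K$. Let $u(K)$ be the multiplicity of $K$ divided by $|G|$.
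2. While $m:=|\operatorname{supp}u|$ exceeds $C_2\varepsilon^{-\beta}\log(1/\varepsilon)$:
   - Choose $y\in[-1,1]^m$ with at least $m/8$ coordinates equal to $-1$, such that $\sum uy=0$ and $|\sum uy\bar f_Q|\le C_1(\log m/m)^{1/\beta}$ for all $Q$.
   - Replace $u$ by $u\cdot(1+y)$.
3. Return $u$.

See Section F for the proof of the following lemma.

**Lemma 2.2.** *The vector $y$ always exists. For every $Q$, the output satisfies*
$$\Big|\frac1{|G|}\sum_{K\in G}\bar f_Q(K)-\sum_Ku(K)\bar f_Q(K)\Big|\le\varepsilon.$$

**Overview of Algorithm 2.** The input is split into $O(\log n)$ groups, following the idea of Feldman & Schulman (2012). Each group is thinned separately.

**Algorithm 2:** ASSIGNED-CORESET$(L,\varepsilon)$; see Theorem 2.3.

1. Let $P_0$ be the multiset of remaining objects. Stop if it is empty.
2. For $i=1,\dots,k$, let $P_i\subseteq P_{i-1}$ have the smallest diameter among the sub-multisets of size $\lceil|P_{i-1}|/(2k)\rceil$.
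3. Put $G:=P_k$, and add the weights $|G|\cdot\text{THIN}(G,\varepsilon/C_3)$ to the output.
4. Remove $G$ and return to Line 1.

See Section G for the proof of the following theorem.

**Theorem 2.3.** *Given $n$ objects from a class as in Definition 2.1, Algorithm 2 returns an $(\varepsilon,k)$-coreset of size $O(\varepsilon^{-\beta}\log(1/\varepsilon)\log n)$. For segments, the size is*
$$O\big(\varepsilon^{-\alpha}\log(1/\varepsilon)\log n\big).$$

### 2.3 LOWER BOUNDS

Our main result shows that the exponent $\alpha$ is optimal. See Sections C and D for its proof.

**Theorem 2.4.** *Claims (i)–(iii) hold.*

*(i) There is a set of $O(\varepsilon^{-\alpha})$ segments whose every $(\varepsilon,k)$-coreset has size $\Omega(\varepsilon^{-\alpha})$. Queries with two centers suffice, and for $r=1$ both weights may be $1$.*

*(ii) If $k\ge4$ and $n\ge\varepsilon^{-2}$, there is a multiset of at most $n$ segments whose every $(\varepsilon,k)$-coreset has size $\Omega(\varepsilon^{-\alpha}\log n)$.*

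*(iii) Under the same assumptions, the same bounds hold for the worst-case number of bits in a sketch.*

**The price of the constraint.** Consider the original loss, with the minimum inside the integral. By Lemma 2.8 of Anonymous (2024), each segment can be replaced by $O(1/\varepsilon)$ equally weighted points, with relative error $\varepsilon$. Points are $\max(d,3)$-normed, so Theorem 2.3 applies to them. For $r\ne2$, the single-center constraint therefore strictly raises the exponent of $1/\varepsilon$:

| Dimension | Segments may be split | One center per segment |
|---|---|---|
| $2$ | at most $1$ | exactly $8/7$ |
| $4$ | at most $8/7$ | exactly $16/11$ |
| $d\ge3$ | at most $2d/(d+3)$ | exactly $4d/(2d+3)$ |

Here and elsewhere, exponents ignore factors polylogarithmic in $n/\varepsilon$.

**Generalization to multi-dimensional shapes.** For segments, the exponent does not depend on $k$. For convex bodies and $r=1$ it tends to $2$ as $k$ grows; see Section B.

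## 3 DISCUSSION

**Assigned clustering.** With unit weights, Problem 1 is the assigned clustering of uncertain points of Cormode & McGregor (2008), who also use the reduction to means for $r=2$. Lammersen et al. (2015) give coresets for uncertain points, and Jubran et al. (2020) treat the related sets clustering problem. These constructions use sampling, and their size bounds are at least quadratic in $1/\varepsilon$.

**Fixed dimension.** The best earlier lower bounds that we know for Problem 1 are linear in $1/\varepsilon$ and come from points on a line (Har-Peled, 2006; Huang et al., 2023). The quadratic lower bounds of Cohen-Addad et al. (2022) and Hu et al. (2026) use growing dimension. Theorem 2.4 gives a superlinear bound for two centers in the plane. Theorem B.1 approaches the quadratic bound without leaving the plane.

**Zonoids.** The exponent $2D/(D+3)$ is known from the approximation of zonoids in $\mathbb R^{D+1}$ (Bourgain et al., 1989; Matoušek, 1996), and from related sketches (Li et al., 2023). From this line of work we borrow the use of harmonic analysis for lower bounds, and of repeated thinning under linear constraints for upper bounds. There the creases are hyperplanes. Here they are curved, they occur at all scales, and their non-degeneracy depends on $r$.

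**Other tools.** Lemma D.1 adapts the standard almost-orthogonality argument for oscillatory integrals (Stein, 1993). Lemma E.1 uses the map $x\mapsto x+\nabla g(x)$ of Minty (1962), in the spirit of Dudley (1974). Lemma E.2 uses the heavy paths of Sleator & Tarjan (1983). Lemma G.1 is a version of an argument of Feldman & Schulman (2012).

# APPENDIX

## A FUTURE WORK AND CONCLUSION

For fixed $k\ge4$ and $n\ge\varepsilon^{-2}$, our bounds for segments differ only by a factor of $\log(1/\varepsilon)$. For $k=2,3$ we determine the exponent, but not whether $\log n$ must multiply $\varepsilon^{-\alpha}$. We have not optimized the dependence on $k$. General log-Lipschitz losses and efficient constructions remain open.

## B GENERALIZATION TO MULTI-DIMENSIONAL SHAPES

The following theorem shows that the optimal exponent for convex bodies is $2-\Theta(1/k)$ in every fixed dimension $d\ge2$. See Section H for its proof.

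**Theorem B.1.** *Let $r=1$.*

*(i) Every $n$ convex bodies, each of unit mass, have an $(\varepsilon,k)$-coreset of size*
$$O\big(\varepsilon^{-2+\frac4{k(d+6)+2}}\log(1/\varepsilon)\log n\big).$$

*(ii) There are $m=\Theta\big(\varepsilon^{-2+\frac{16}{k+8}}\big)$ convex bodies of equal volume whose every $(\varepsilon,k)$-coreset has size at least $m/2$. Sketches for their subsets need $\Omega(m)$ bits. Both statements hold even if all centers have weight $1$.*

Since the volumes are equal, Claim (ii) also holds if the loss is integrated against volume, as in Anonymous (2024).

## C FROM INDEPENDENCE TO LOWER BOUNDS

**Definition C.1.** Suppose that the objects $K_1,\dots,K_m$ and all centers of a query family $\mathcal Q$ lie within distance $b=O(1)$ of the origin, and that all weights lie in $[1/2,2]$. The objects are *$\gamma$-independent over $\mathcal Q$* if, for all reals $a_0,\dots,a_m$,
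$$\sup_{Q\in\mathcal Q}\Big|a_0+\sum_{j=1}^ma_jf_Q(K_j)\Big|\ge\gamma\|a\|,\qquad\|a\|^2:=\sum_{j=1}^ma_j^2.$$

**Lemma C.2.** *Let $K_1,\dots,K_m$ be $\gamma$-independent over $\mathcal Q$, and let $\varepsilon$ be at most a sufficiently small constant times $\gamma/\sqrt m$.*

*(i) Every coreset of these objects has size at least $m/2$, and sketches for their subsets need $\Omega(m)$ bits. Only the queries in $\mathcal Q$ are needed.*

*(ii) Suppose that the queries in $\mathcal Q$ have at most $k-2$ centers. For every integer $h\ge1$, there is a multiset of fewer than $2^{h+1}m$ scaled and translated copies of the objects whose every $(\varepsilon,k)$-coreset has size at least $hm/2$. Sketches for its sub-multisets need $\Omega(hm)$ bits.*

*Proof.* (i) All losses over $\mathcal Q$ are $O(m)$. If a coreset $u$ has fewer than $m/2$ objects, then $a_j:=1-u(K_j)$ satisfies $\|a\|\ge\sqrt{m/2}$. Some query then has error $\Omega(\gamma\sqrt m)$, which exceeds the permitted $O(\varepsilon m)$.

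By the Gilbert–Varshamov bound, there are $2^{\Omega(m)}$ subsets whose pairwise symmetric differences have size at least $m/4$. The losses of any two differ by $\Omega(\gamma\sqrt m)$ at some query, so their sketches differ.

(ii) For $i=1,\dots,h$, let *level $i$* consist of $2^i$ copies of the image of each $K_j$ under $p\mapsto4^{-i}(32be_1+p)$. Fix $i$ and rescale space by $4^i$. This rescaling can be absorbed into the weights of the centers.

Translate $Q\in\mathcal Q$ by $32be_1$, and add two centers that do not depend on $Q$. The first is the origin, with weight $1/4$. The second is a remote point, weighted so that its weighted distance to every input point lies in $[4b,8b]$.

On level $i$, the weighted distances to the translated centers are at most $4b$, and those to the added centers are at least $4b$. Thus every copy of $K_j$ in this level pays $f_Q(K_j)$.

On a level $l\ne i$, the weighted distances to the translated centers exceed $8b$. Thus its objects pay amounts that do not depend on $Q$. Each pays $O(1)$ if $l<i$, by the remote center, and $O(4^{i-l})$ if $l>i$, by the origin. The total loss is therefore $O(2^im)$.

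If a coreset keeps fewer than $m/2$ objects of level $i$, its error has the form $a_0+\sum a_jf_Q(K_j)$ with $\|a\|\ge2^i\sqrt{m/2}$. This is a contradiction, as in (i).

For sketches, choose one of the $2^{\Omega(m)}$ subsets in each level, keeping the multiplicities. Two different choices differ in some level $i$, and the queries above separate them. ∎

## D INDEPENDENT SEGMENTS

A dot denotes the derivative with respect to $s$ in a direction $\dot s$, evaluated at the base point.

**Lemma D.1.** *Let $U(s,q)$ and $V(s,q)$ be smooth near $(s_0,q_0)$, where $s\in\mathbb R^D$. Put $\Phi:=U-V$, and assume that $\Phi=0$ and $\nabla_q\Phi\ne0$ at $(s_0,q_0)$. Assume also that only $\dot s=0$ satisfies*
$$\dot\Phi=0\quad\text{and}\quad\nabla_q\dot\Phi=\kappa\nabla_q\Phi\ \text{ for some }\kappa\in\mathbb R.\tag2$$
*Fix a small neighborhood of $s_0$ and a small neighborhood $W$ of $q_0$. For every large $m$, the former contains points $s_1,\dots,s_m$ such that, for all $a_0,\dots,a_m$,*
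$$\sup_{q\in W}\Big|a_0+\sum_ja_j\min(U,V)(s_j,q)\Big|=\Omega\big(m^{-3/(2D)}\|a\|\big).$$

*Proof.* Choose coordinates $q=(x,y)$, with $x\in\mathbb R$, such that $\Phi_x>0$ at the base point. By the implicit function theorem, there is a small product neighborhood $S\times I\times Y$ on which $\Phi_x$ is bounded below by a positive constant and $\Phi$ vanishes exactly at $x=\varphi(s,y)$. Here $\varphi$ is smooth and takes values in the middle third of the interval $I$. Put $z=(\tau,y)$ and $\psi(s,z):=\tau\varphi(s,y)$.

**Step 1: the phases are separated.** We claim that $s\mapsto\nabla_z\psi=(\varphi,\tau\nabla_y\varphi)$ has an injective differential at $s_0$, for $z=(1,y_0)$.

Suppose that $\dot\varphi=0$ and $\nabla_y\dot\varphi=0$. On the graph of $\varphi$ we have $\Phi=0$ and $\nabla_y\Phi=-\Phi_x\nabla_y\varphi$. Differentiating these identities gives $\dot\Phi=0$ and $\nabla_y\dot\Phi=-\dot\Phi_x\nabla_y\varphi$. Hence (2) holds with $\kappa=\dot\Phi_x/\Phi_x$, and $\dot s=0$.

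Therefore, after shrinking $S$ to a ball, there is a small ball $Z$ around $(1,y_0)$ such that
$$|\nabla_z\psi(s,z)-\nabla_z\psi(s',z)|=\Omega(|s-s'|)\qquad(s,s'\in S,\ z\in Z).\tag3$$
Let $A$ be a large constant, to be fixed in Step 3. Choose $\Lambda=\Theta(m^{1/D})$ so that $S$ contains $m$ points $s_j$ of a grid with spacing $A/\Lambda$.

**Step 2: the Fourier transform.** Let $E(q)$ be the expression inside the absolute value in the lemma, and let $\sigma:=\sup_W|E|$. We may assume that $\|a\|=1$ and $\sigma\le1$. Then $\sum_{j\ge0}|a_j|=O(\sqrt m)$.

Let $\chi$ be smooth, compactly supported in $I$, and equal to $1$ on the middle half of $I$. Define
$$\hat E(\lambda,y):=\int\chi(x)E(x,y)e^{\mathrm i\lambda x}dx.$$
We have $\min(U,V)=V+\Phi\cdot\mathbf 1[x<\varphi]$. Integrate by parts $D+3$ times. Boundary terms arise only at $x=\varphi$, and the first one vanishes because $\Phi=0$ there. Hence
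$$\lambda^2\hat E(\lambda,y)=\sum_{j\ge1}a_jB(s_j,y,1/\lambda)\,e^{\mathrm i\lambda\varphi(s_j,y)}+O(\sqrt m\,\lambda^{-D-1}).\tag4$$
Here $B$ is a polynomial in its last argument with smooth coefficients, and $B(s,y,0)=\Phi_x(s,\varphi(s,y),y)$. For $\lambda=\Lambda\tau$ and $z\in Z$, the remainder is $o(1)$ as $m\to\infty$.

**Step 3: almost orthogonality.** Let $\omega$ be a smooth probability density compactly supported in $Z$, and put
$$g_j(z):=B\big(s_j,y,1/(\Lambda\tau)\big)e^{\mathrm i\Lambda\psi(s_j,z)}.$$
For large $\Lambda$, the norms of the $g_j$ in $L^2(\omega)$ are bounded below by a positive constant independent of $A$.

We use the non-stationary phase estimate (Stein, 1993, Chapter VIII). If an amplitude $p$ has fixed compact support, $p$ and a real phase $\phi$ have bounded derivatives of each order, and $|\nabla\phi|$ is bounded below on the support, then $\int pe^{\mathrm it\phi}=O(t^{-N})$ for every $N$. The constant depends only on $N$ and these bounds.

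By (3), this applies to $\phi=(\psi(s_j,\cdot)-\psi(s_l,\cdot))/|s_j-s_l|$ and gives
$$|\langle g_j,g_l\rangle|=O\big((\Lambda|s_j-s_l|)^{-D-1}\big).$$
The sum over the grid points $l\ne j$ is $O(A^{-D-1})$. Fix $A$ so that this sum is at most half the lower bound on $\|g_j\|^2$. The Gram matrix then has smallest eigenvalue $\Omega(1)$, so $\|\sum a_jg_j\|_{L^2(\omega)}=\Omega(1)$.

**Step 4: conclusion.** By (4), and then by Plancherel's theorem in $x$,
$$\Omega(1)\le\int\omega(z)\,(\Lambda\tau)^4|\hat E(\Lambda\tau,y)|^2\,d\tau\,dy\le O(\Lambda^3\sigma^2).$$
Thus $\sigma=\Omega(\Lambda^{-3/2})=\Omega(m^{-3/(2D)})$. ∎

**Lemma D.2.** *Let $D=2d$ if $r\ne2$, and $D=d+1$ if $r=2$. For every large $m$, there are $m$ segments that are $\Omega(m^{-3/(2D)})$-independent over queries with two centers. For $r=1$, both weights can be $1$.*

*Proof.* Let $s=(\mu,v)$ and $s_0=(0,e_1)$. For $r=2$ we restrict $v$ to multiples of $e_1$, so $s$ has $D$ parameters in every case. For centers $c_1,c_2$ put
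$$F_i:=\mathbb E|c_i-\mu-tv|^r,\qquad g_i:=\nabla_{c_i}F_i.$$
These functions are smooth when the centers are off the segment. By Lemma D.1, it suffices to find a tie at which (2) forces $\dot\mu=\dot v=0$.

**Case 1: $r=1$.** Take $q=(c_1,c_2)$, $U=F_1$ and $V=F_2$. Let $\varrho:=\sqrt{1+t^2}$ and $R:=\mathbb E\varrho>1$. At $c_1=Re_1$ and $c_2=e_2$ we have $F_1=F_2=R$.

Let $n_i$ be the unit vector from $te_1$ to $c_i$, and let $p:=\dot\mu+t\dot v$. Then
$$\dot F_i=-\mathbb E\langle n_i,p\rangle,\qquad\dot g_i=-\mathbb E\,\frac{p-\langle n_i,p\rangle n_i}{|c_i-te_1|}.$$
Since $n_1=g_1=e_1$, we have $\dot g_1\perp g_1$, so $\kappa=0$. Thus (2) says that $\dot g_1=\dot g_2=0$ and $\dot F_1=\dot F_2$. Define
$$\theta_+:=\frac{\mathbb E[t^2/(R^2-t^2)]}{\mathbb E[1/(R^2-t^2)]},\qquad\theta_-:=\frac{\mathbb E[t^2\varrho^{-3}]}{\mathbb E[\varrho^{-3}]}.$$
Both are weighted means of $t^2$. The first weight strictly increases with $t^2$ and the second strictly decreases. Hence $\theta_-<1/3<\theta_+$.

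For $j\ge2$, coordinate $j$ of $\dot g_1=0$ reads $\mathbb E[(\dot\mu_j+t\dot v_j)/(R-t)]=0$. By the symmetry of $t$, this is
$$R\dot\mu_j=-\theta_+\dot v_j.\tag5$$
For $j\ge3$, coordinate $j$ of $\dot g_2=0$ gives $\dot\mu_j=0$, and then $\dot v_j=0$ by (5).

In the first two coordinates, $n_2=(-t,1)/\varrho$ has the unit normal $(1,t)/\varrho$. So $\dot g_2=0$ gives
$$\mathbb E\Big[\big(\dot\mu_1+t(\dot v_1+\dot\mu_2)+t^2\dot v_2\big)\,\varrho^{-3}\,(1,t)\Big]=0,$$
that is,
$$\dot\mu_1=-\theta_-\dot v_2,\qquad\dot v_1=-\dot\mu_2.\tag6$$
Finally, $\dot F_1=-\dot\mu_1$, and by (6),
$$\dot F_2=\mathbb E[(t^2\dot v_1-\dot\mu_2)/\varrho]=-R\dot\mu_2.$$
Thus $\dot\mu_1=R\dot\mu_2$. With (5) and (6), this gives $\theta_-\dot v_2=\theta_+\dot v_2$. Hence $\dot v_2=0$, and $\dot\mu_1,\dot\mu_2,\dot v_1$ vanish too.

**Case 2: $r>1$.** Take $q=(\xi,c_1,c_2)$, $U=\xi F_1$ and $V=F_2$, so the first weight is $\xi^{1/r}$. The base point is $(1,Re_1,-Re_1)$, for a large constant $R$. Now (2) says that $\dot F_1=\dot F_2$, $\dot F_1=\kappa F_1$ and $\dot g_i=\kappa g_i$. Put
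$$M_p:=\mathbb E(R-t)^p=R^p+O(R^{p-2}),\qquad N_p:=\mathbb E[t(R-t)^p]=-\tfrac p3R^{p-1}+O(R^{p-3}).$$

For $j\ge2$, coordinate $j$ of each $g_i$ is zero. The equations $\dot g_i=\kappa g_i$ therefore give $\dot\mu_jM_{r-2}\pm\dot v_jN_{r-2}=0$, with both signs. Hence $\dot\mu_j=0$. If $r\ne2$, then $N_{r-2}\ne0$, so $\dot v_j=0$. If $r=2$, then $\dot v_j=0$ by our restriction.

Next,
$$\dot F_1=-r(\dot\mu_1M_{r-1}+\dot v_1N_{r-1}),\qquad\dot F_2=r(\dot\mu_1M_{r-1}-\dot v_1N_{r-1}),$$
so $\dot\mu_1=0$. Computing $\kappa$ from $F_1$, and again from the first coordinate of $g_1$, gives
$$-\frac{rN_{r-1}}{M_r}\,\dot v_1=\kappa=-\frac{(r-1)N_{r-2}}{M_{r-1}}\,\dot v_1.$$
The two coefficients differ by $\frac{2(r-1)}{3R^2}+O(R^{-4})$, which is nonzero for large $R$. Hence $\dot v_1=0$. ∎

**Proof of Theorem 2.4.** Lemma D.2 gives $\gamma/\sqrt m=\Omega(m^{-1/\alpha})$, so Lemma C.2 applies with $m=\Theta(\varepsilon^{-\alpha})$. For Claim (ii) take $h=\lfloor\log_2(n/m)\rfloor-1$. Since $m=O(n^{\alpha/2})$ and $\alpha<2$, we have $h=\Omega(\log n)$. ∎

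## E APPROXIMATING THE LOSS BY A SUBSPACE

In this section, a function on a finite set is viewed as a vector, with the Euclidean distance. For a cube $I\subset\mathbb R^D$ of side $\ell$, call $g:\mathbb R^D\to\mathbb R$ *$I$-admissible* if it is convex, $(1/\ell)$-Lipschitz, and satisfies $|g|\le1$ on $I$.

**Lemma E.1.** *Let $P$ be a set of $p$ points in $I$, and let $\gamma>0$. Some subspace of $\mathbb R^P$ of dimension $O((p/\gamma^2)^{D/3})$ is within distance $\gamma$ of every $I$-admissible function.*

*Proof.* If $\gamma^2\ge p$, take the zero subspace. Otherwise, scale so that $\ell=1$, and put $\delta:=(\gamma^2/(4p))^{1/3}$.

First let $g$ be a random admissible function with finitely many possible outcomes. Fix subgradients $\nabla g(x)$, and put
$$T(x):=x+\mathbb E\nabla g(x),\qquad b_g(x,y):=\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge0.$$
The set $T(P)$ has diameter $O(1)$. So $P$ splits into $O(\delta^{-D})$ classes whose images under $T$ have diameter at most $\delta$. For $x,y$ in one class,
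$$|x-y|^2+\mathbb E\,b_g(x,y)=\langle T(x)-T(y),x-y\rangle\le\delta|x-y|.$$
Hence $|x-y|\le\delta$ and $\mathbb Eb_g\le\delta^2$. Since also $b_g\le2\delta$, we get $\mathbb Eb_g^2\le2\delta^3$. By convexity,
$$0\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le b_g(x,y).$$
The functions that are affine on every class form a subspace of dimension at most $M=O(\delta^{-D})$. Fixing one $y$ in each class shows that the orthogonal projection $\Pi$ onto it satisfies
$$\mathbb E\,g^\top(\mathrm{Id}-\Pi)g\le2p\delta^3.$$

This projection belongs to the compact convex set $\{\Pi:0\preceq\Pi\preceq\mathrm{Id},\ \operatorname{tr}\Pi\le M\}$. By the minimax theorem, for every finite family of admissible functions, one matrix in this set satisfies $g^\top(\mathrm{Id}-\Pi)g\le2p\delta^3$ for the whole family. By compactness, one matrix does so for all admissible functions.

Its eigenvectors with eigenvalue at least $1/2$ span a subspace of dimension at most $2M$. The squared distance from any admissible $g$ to this subspace is at most $4p\delta^3=\gamma^2$. ∎

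Weighted centers act at arbitrary scales, so we need one subspace for all cubes. An *atom* is a function $g\mathbf 1_I$, where $I$ is a half-open dyadic cube of any size and $g$ is $I$-admissible. Let $\gamma_m^2:=m^{1-3/D}$ for $D\ge4$, and $\gamma_m^2:=\log m$ for $D=3$.

**Lemma E.2.** *For every set $P\subset\mathbb R^D$ of $m\ge100$ points, there is a subspace of $\mathbb R^P$ of dimension at most $m/32$ that contains the constants and is within distance $O(\gamma_m)$ of every atom.*

*Proof.* For each dyadic cube $I$, let $I^+$ be a child containing the most points of $P$, and let $P_I:=P\cap(I\setminus I^+)$. For fixed $x$, the cubes with $x\in P_I$ form a chain along which $|P\cap I|$ at least doubles. Therefore
$$\sum_I|P_I|^{D/3}\le\sum_{x\in P}\ \sum_{I:\,x\in P_I}|P\cap I|^{D/3-1}=O\big(m\gamma_m^{2D/3}\big).$$
Apply Lemma E.1 to every nonempty $P_I\subset I$ with accuracy $C\gamma_m$, and extend the resulting vectors by zero. For a large constant $C$, the dimensions sum to at most $m/100$.

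The sets $P\cap I$ are nested or disjoint, so $P$ can be ordered to make each of them an interval. Cut this order into $\lceil m/100\rceil$ blocks of at most $100$ points, and add their indicators. The span $V$ of all these vectors has dimension at most $m/50+1\le m/32$. It contains the constants and is within $\sqrt{200}$ of every $\mathbf 1_I$.

Consider an atom $g\mathbf 1_I$ with $P\cap I\ne\emptyset$. Put $I_0:=I$ and $I_{j+1}:=I_j^+$. Eventually $P\cap I_j$ is a single point $z$. On $P$ we have
$$g\mathbf 1_I=g(z)\mathbf 1_I+\sum_{j\ge0}(g-g(z))\mathbf 1_{P_{I_j}}.$$
The function $2^j(g-g(z))/\sqrt D$ is $I_j$-admissible. So the $j$th term of the sum is within $O(2^{-j}\gamma_m)$ of $V$. Summing over $j$ proves the lemma. ∎

**Lemma E.3.** *For a $D$-normed class, every $\bar f_Q$, viewed as a function of $x_K$, equals $1$ plus a linear combination of $O(1)$ atoms with coefficients $O(1)$.*

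*Proof.* Order the centers by non-decreasing weight. Let $\Psi(t):=t^r$ on $[0,1]$, and $\Psi(t):=1+r(t-1)$ for $t>1$. Define
$$p_0:=1,\qquad p_j(x):=\Psi(w_j\|x-\tilde c_j\|),\qquad h_j:=\min_{0\le i\le j}p_i.$$
Then $\bar f_Q=1+\sum_{j\ge1}(h_j-h_{j-1})$. Each $p_j$ is convex and $O(w_j)$-Lipschitz, and
$$h_j=\sum_{i\le j}p_i-\max_{i\le j}\sum_{l\le j,\ l\ne i}p_l.$$
Hence $h_j-h_{j-1}$ is a difference of two convex $O(w_j)$-Lipschitz functions. It is bounded by $1$ in absolute value and vanishes outside the ball $\|x-\tilde c_j\|\le1/w_j$.

Cover this ball by $O(1)$ disjoint dyadic cubes of side $\Theta(1/w_j)$. On each cube, subtract from the two convex functions their values at one corner. Both become $O(1)$ multiples of admissible functions. The remaining constant has absolute value at most $1$, so it is admissible too. ∎

## F ANALYSIS OF ALGORITHM 1

Two functions on $m$ objects are *$\eta$-close* if their Euclidean distance is at most $\eta\sqrt m$. An *$\eta$-net* of a family is a subfamily containing an $\eta$-close function for every member.

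**Lemma F.1.** *On any $m$ objects, and for $0<\eta<1/2$, the functions $\bar f_Q$ have an $\eta$-net of size $O(\eta^{-\nu})$.*

*Proof.* Each $\bar f_Q$ is the $r$th power of a minimum of $k$ functions of the form $h(K)=\min(1,\rho_K(c)/R)$. It suffices to approximate every finite family of such $h$, up to $O(\eta)$-closeness, by $O(\eta^{-d-6})$ functions. Indeed, after rescaling $\eta$, this bounds the size of every $\eta$-separated family of functions $\bar f_Q$, and a maximal separated family is a net.

Associate with $h$ the set $\{K:\rho_K(c)<R\}$. If it has fewer than $\eta^2m$ members, then $h$ is $\eta$-close to $1$. Scan the remaining sets by increasing $R$, and keep each one that is disjoint from those already kept. At most $\eta^{-2}$ are kept. By (1), every remaining pair $(c,R)$ has a kept center $z$ with $|c-z|\le2R$.

For each kept $z$, sort the values $\rho_K(z)$ and mark every $\lceil\eta^2m\rceil$-th value. There are at most $\eta^{-2}$ marks, and an interval without marks contains at most $\eta^2m$ values.

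**Case 1: a mark $t$ lies in $[\eta R,3R]$.** Then $R\in[t/3,t/\eta]$. Round $R$ within a factor of $1+\eta$, using $O(\eta^{-2})$ possibilities. Round $c$ within distance $\eta R$, using $O(\eta^{-d})$ possibilities. This changes $h$ by $O(\eta)$ at every object. With the choices of $z$ and $t$, we obtain $O(\eta^{-d-6})$ functions.

**Case 2: no mark lies there.** Let $J$ be the maximal interval without marks that contains $[\eta R,3R]$. By (1), $h(K)=1$ when $\rho_K(z)$ lies above $J$. When it lies below $J$, $h(K)$ is within $\eta$ of $\min(1,|c-z|/R)$. At most $\eta^2m$ objects remain. So $z$, $J$, and this last number rounded to a multiple of $\eta$ determine $h$ up to $O(\eta)$-closeness. This gives $O(\eta^{-5})$ functions. ∎

We use the following form of the partial coloring theorem. It follows from the published version by letting the rounding tolerance tend to zero.

**Theorem F.2 (Lovett & Meka, 2015).** *Let $v_j\in\mathbb R^p$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le p/16$. There is $y\in[-1,1]^p$, with at least $p/2$ coordinates in $\{-1,1\}$, such that $|\langle y,v_j\rangle|\le\lambda_j|v_j|$ for all $j$.*

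**Proof of Lemma 2.2.** Consider one iteration. The weights sum to $1$, so each of the $p=\lceil m/2\rceil$ lightest objects has weight at most $2/m$. We set $y=0$ on the other objects.

On the $p$ light objects, there is a subspace $V$ of dimension at most $p/32$ that contains the constants and is within $O(\gamma)$ of every $\bar f_Q$:

- For a $D$-normed class, Lemmas E.2 and E.3 give $\gamma=\gamma_m$.
- For arbitrary objects, let $V$ be spanned by the constants and a $Cm^{-1/\nu}$-net, for a large constant $C$. This gives $\gamma=m^{1/2-1/\nu}$.

Let $\Pi$ be the orthogonal projection onto $V$, and let $\mathcal N$ be a $(1/m)$-net of size $O(m^\nu)$. Apply Theorem F.2 to the following coordinatewise products:

- $uv$, for $v$ in a basis of $V$, with $\lambda=0$;
- $u(g-\Pi g)$, for $g\in\mathcal N$, with $\lambda$ a large constant times $\sqrt{\log m}$.

Each family contributes at most $p/32$ to the sum in the theorem. After possibly replacing $y$ by $-y$, at least $p/4\ge m/8$ coordinates equal $-1$. Since $V$ contains the constants, $\sum uy=0$. Replacing $\bar f_Q$ by its net function changes $\sum uy\bar f_Q$ by at most $2/m$. Therefore
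$$\Big|\sum uy\bar f_Q\Big|=O\Big(\frac{\gamma\sqrt{\log m}}m\Big)=O\Big(\Big(\frac{\log m}m\Big)^{1/\beta}\Big).$$
This proves that $y$ exists.

The support shrinks geometrically, so the total error is dominated by the bound for the last iteration. In that iteration $m>C_2\varepsilon^{-\beta}\log(1/\varepsilon)$. For large $C_2$, the total error is thus at most $\varepsilon$. ∎

## G ANALYSIS OF ALGORITHM 2

**Lemma G.1.** *Algorithm 2 forms $O(\log n)$ groups, and for every query $Q$,*
$$\sum_G|G|\max_{K\in G}f_Q(K)=O(\operatorname{loss}(L,Q)).$$

*Proof.* Each round removes $|G|=\lceil|P_0|/(2k)^k\rceil$ objects, so there are $O(\log n)$ rounds. Let $f^*(i)$ be the $i$th largest value of $f_Q$ on $L$.

Fix a round. Put $\theta:=f^*(\lceil|G|/2\rceil)^{1/r}$ and $B_j:=\{K\in L:w_j\rho_K(c_j)\le\theta\}$. The diameter of $B_j$ is at most $2\theta/w_j$. Fewer than $|G|/2$ objects lie outside all the $B_j$. Hence, for every $i\in\{0,\dots,k\}$, some $B_j$ contains at least $|P_i|/(2k)$ members of $P_i$.

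By the pigeonhole principle, the same $j$ occurs for two indices $i<i'$. The index $i$ shows that $P_{i+1}$ has diameter at most $2\theta/w_j$. The index $i'$ shows that $P_{i+1}$ meets $B_j$. Thus every $K\in G\subseteq P_{i+1}$ satisfies $w_j\rho_K(c_j)\le3\theta$, and
$$\max_Gf_Q\le3^rf^*(\lceil|G|/2\rceil).$$

If $\lceil|G|/2\rceil\in[2^l,2^{l+1})$, then $|P_0|=\Theta(2^l)$. For each $l$, this happens in $O(1)$ rounds. The sum in the lemma is therefore
$$O\Big(\sum_l2^lf^*(2^l)\Big)=O\Big(\sum_if^*(i)\Big).\qquad∎$$

**Proof of Theorem 2.3.** The size bound follows from the number of groups. Fix $Q$ and a group $G$, and let $M_G:=\max_Gf_Q$. If $M_G=0$, the group contributes no error. Otherwise, rescaling the weights of the centers gives a query $Q'$ with $\bar f_{Q'}=f_Q/M_G$ on $G$. By Lemma 2.2, the error of this group is at most $\varepsilon|G|M_G/C_3$. By Lemma G.1, these errors sum to at most $\varepsilon\operatorname{loss}(L,Q)$ when $C_3$ is large. ∎

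## H ANALYSIS FOR CONVEX SHAPES

In this section $r=1$. We first show that small deformations of a disc can store bits in their mean distances to points of the unit circle. Let $e(\theta):=(\cos\theta,\sin\theta,0,\dots,0)$ and $\theta_p:=2\pi p/N$.

**Lemma H.1.** *There are constants $F_0,\kappa>0$ with the following property. Let $N\ge2$ and $\eta:=\kappa N^{-4}$. For every $x\in\{0,1\}^N$, there is a convex body $K$ within distance $2$ of the origin such that*
$$\rho_K(e(\theta_p))=F_0+\eta x_p\qquad(p=1,\dots,N).$$
*The volume of $K$ does not depend on $x$.*

*Proof.* Let $F_0$ be the mean distance from a point of the unit circle to the unit disc. Fix a smooth function $\zeta$, supported in $(-1,1)$, with $\zeta(0)=1$ and $\int\zeta=0$. For $z\in[-2\eta,2\eta]^N$, define the $2\pi$-periodic functions
$$\varphi(\theta):=\sum_pz_p\,\zeta(N(\theta-\theta_p)),\qquad\psi:=\pi(\varphi''+\varphi/4).$$
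The summands have disjoint supports. Thus $\varphi(\theta_p)=z_p$, $|\psi|=O(\kappa N^{-2})$, and $|\psi'|,|\psi''|=O(\kappa)$.

Let $K_z$ be the planar region with radial function $\varrho=\sqrt{1+\psi}$. For small $\kappa$ we have $\varrho^2+2\varrho'^2-\varrho\varrho''>0$, so $K_z$ is convex. Since $\int\psi=0$, its area is $\pi$. For $c=e(\theta_p)$, polar integration gives
$$\begin{aligned}\rho_{K_z}(c)-F_0&=\frac1{2\pi}\int_0^{2\pi}\!\int_1^{1+\psi(\theta)}|\sqrt u\,e(\theta)-c|\,du\,d\theta\\&=\frac1{2\pi}\int_0^{2\pi}\psi(\theta)\Gamma(\theta)\,d\theta+O(\kappa^2N^{-4}),\end{aligned}$$
where $\Gamma(\theta):=2|\sin((\theta-\theta_p)/2)|$.

Away from $\theta_p$ we have $\Gamma''+\Gamma/4=0$, and $\Gamma'$ jumps by $2$ at $\theta_p$. Integrating by parts twice shows that the main term equals $\varphi(\theta_p)=z_p$. For small $\kappa$, the remainder is at most $\eta/2$.

If $d>2$, replace $K_z$ by $K_z\times[0,\eta/(2\sqrt d)]^{d-2}$. This changes mean distances by at most $\eta/2$. In every dimension we thus have
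$$\rho_{K_z}(e(\theta_p))=F_0+z_p+E_p(z),\qquad|E_p(z)|\le\eta,$$
with $E$ continuous. The map $z\mapsto\eta x-E(z)$ sends $[-2\eta,2\eta]^N$ into itself. By Brouwer's theorem it has a fixed point $z$, and $K_z$ is the required body. ∎

**Proof of Theorem B.1.** Claim (i) is Theorem 2.3 for the class of all objects.

For Claim (ii), let $T$ be a power of two, and let $H$ be a $T\times T$ Hadamard matrix. Take $N=kT+2$ sites $e(\theta_p)$. Label $kT$ of them by $[k]\times[T]$, and call the other two *low* and *high*.

For every $i\in[T]^k$, Lemma H.1 gives a body $K_i$ that stores $0$ at the low site, $1$ at the high site, and
$$x_i(j,p):=(1+H_{i_j,p})/2$$
at site $(j,p)$. There are $m=T^k$ bodies, all of equal volume.

Let $\mathcal Q$ consist of the queries with at most $k$ unit-weight centers at sites. Under such a query, a body pays $F_0$ plus $\eta$ times the minimum of its selected bits. This minimum equals their product.

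Let $\sigma:=\max_{Q\in\mathcal Q}|a_0+\sum_ia_if_Q(K_i)|$. For $p\in[T]^k$ and $J\subseteq[k]$, place centers at the sites $(j,p_j)$ with $j\in J$, or at the high site if $J$ is empty. Subtracting the query that consists of the low site gives
$$\Big|\sum_ia_i\prod_{j\in J}x_i(j,p_j)\Big|\le\frac{2\sigma}\eta.$$
The product $\prod_jH_{i_j,p_j}=\prod_j(2x_i(j,p_j)-1)$ expands into these monomials, with coefficients whose absolute values sum to $3^k$. Hence every coordinate of $(H^{\otimes k})^\top a$ has absolute value at most $2\cdot3^k\sigma/\eta$.

This vector has $m$ coordinates and Euclidean norm $\sqrt m\,\|a\|$. Therefore $\sigma\ge\eta\|a\|/(2\cdot3^k)$, so the bodies are $\Omega(m^{-4/k})$-independent over $\mathcal Q$.

Lemma C.2(i) now applies whenever $\varepsilon$ is at most a small constant times $m^{-1/2-4/k}$. The largest such $T$ gives $m=\Theta(\varepsilon^{-2k/(k+8)})$, which proves Claim (ii). ∎
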